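# The Price of Training Tasks One at a Time Under the ℓp−ℓq Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract—** Multi-task SVMs with an $\ell_p-\ell_q$ penalty ($0<p\le 1\le q<\infty$) select a common subset of $M$ kernels by training $T$ tasks together. We ask how much the training objective must increase when tasks arrive one at a time and each classifier is final. We study the best worst-case ratio to the joint optimum, for fixed $p$ and $q$, with task sequences fixed in advance and no limit on computation or sample sizes. For $p=1$, this ratio has order $\min\{T,\log M\}^{1-1/q}$. For $p<1$, it has order $\min\{T^{1-p/q},M^{1-p}\}$ for deterministic learners, and the value of randomization changes at $p=q/(2q-1)$. Below this threshold, the best expected ratio has order $\min\{T,\sqrt M\}^{1-p/q}$, which is polynomially smaller in $M$ when there are many tasks. At or above it, randomization gains at most a factor $O(\log^4M)$.

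**Index Terms—** Multi-task learning, multiple kernel learning, sparsity, mixed-norm, competitive analysis

## I. INTRODUCTION

Related learning tasks often depend on the same few features or kernels. A standard way to find them is to train all tasks together under a mixed-norm penalty [2], [3]. Rakotomamonjy, Flamary, Gasso and Canu [1] proposed the $\ell_p-\ell_q$ family for this purpose. Its inner exponent $q$ sets the discount for using a kernel in several tasks, and an outer exponent $p<1$ strengthens selection at the cost of convexity.

Their algorithms need every task at the outset. In their brain-computer interface application, however, a task is a subject. Subjects may be enrolled over time, and one may not wish to replace a classifier already in use. Each new classifier must then be chosen without knowing which kernels later tasks will need. This costs nothing for $p=q=1$, where the tasks decouple. What does it cost for the rest of the family?

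We answer this question for the worst-case training objective. A learner can hedge against the future in two ways. It can spread its weights over many kernels, which is expensive when $p$ is small. It can also commit to a random guess and change it when necessary, which loses part of the discount for sharing. For $p<1$, these approaches achieve ratios of order $M^{1-p}$ and $M^{(1-p/q)/2}$, for any number of tasks. Our main lower bound shows that, with enough tasks and examples, no learner improves on the smaller exponent.

For instance, take $q=2$ and many tasks. The ratio has order $\sqrt{\log M}$ for $p=1$. For $p=1/2$, it has order $M^{1/2}$ without randomization and $M^{3/8}$ with it. The polynomial advantage disappears at $p=2/3$, which lies among the exponents tried in [1].

Section II gives the framework, the main result and related works. Section III presents the algorithms, and Section IV constructs the hard problems. Section V concludes, and two auxiliary proofs are given in the Appendix.

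## II. SEQUENTIAL KERNEL SELECTION FRAMEWORK

### A. Framework

We are given reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_M$, with $M\ge2$, and a constant $C>0$. Task $t$ is a finite set of examples $(x_{i,t},y_{i,t})$ with labels $\pm1$. Its decision function is $f_t=\sum_k f_{t,k}+b_t$, with $f_{t,k}\in\mathcal H_k$. The objective of [1] is

$$
J=C\sum_{t,i}\big(1-y_{i,t}f_t(x_{i,t})\big)_+ +\sum_{k=1}^M\Big(\sum_t\|f_{t,k}\|^q\Big)^{p/q}. \tag{1}
$$

We write $J^*$ for its minimum.

A *sequential learner* knows the kernels, $C$ and a bound $T$ on the number of tasks. It must output $f_t$ after seeing tasks $1,\dots,t$. It is *$\rho$-competitive* if $\mathbb EJ\le\rho J^*$ on every sequence of at most $T$ tasks. The expectation is over the learner's random choices, and the sequence does not depend on them. Running time and the number of examples per task are unrestricted.

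Let $\rho_{\rm det}$ and $\rho_{\rm rand}$ be the infima of the ratios that deterministic and randomized learners can guarantee for every choice of $M$ kernels and of $C$. Throughout, we put

$$
\alpha=1-p,\qquad \beta=1-p/q .
$$

Thus $0\le\alpha\le\beta<1$, and $\beta<2\alpha$ is equivalent to $p<q/(2q-1)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$ and $q$.

### B. Main result

***Proposition 1:*** Let $0<p\le1\le q<\infty$, $M\ge2$ and $T\ge1$.

1. If $p=1$, then $\rho_{\rm det}\asymp\rho_{\rm rand}\asymp\min\{T,\log M\}^{1-1/q}$.
2. If $p<1$, then $\rho_{\rm det}\asymp\min\{T^\beta,M^\alpha\}$.
3. If $p<q/(2q-1)$, then $\rho_{\rm rand}\asymp\min\{T^\beta,M^{\beta/2}\}$.
4. If $q/(2q-1)\le p<1$, then
$$\min\{T^\beta,\,M^\alpha/\log^4M\}\ \lesssim\ \rho_{\rm rand}\ \lesssim\ \min\{T^\beta,M^\alpha\}.$$

The lower bounds hold for every $C>0$ already in the linear case, where each kernel corresponds to one coordinate of $\mathbb R^M$.

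The upper bounds follow from Propositions 2, 3 and 5. The lower bounds follow from Propositions 7 and 9.

### C. Related works

Lifelong learning has been analyzed through sample complexity and additive regret, notably for shared kernels and representations [4]–[6]. Those guarantees concern prediction. Here, the learner also pays the joint penalty of all the classifiers it has produced.

The closest results concern online covering [7], [8]. Nagarajan and Shen [9] minimize a sum of $\ell_q$ norms under arriving linear covering constraints. Their ratio is logarithmic in the sizes of the constraints and groups and in the range of the coefficients. Kesselheim, Molinaro and Singla [10] treat wider classes of norms. These objectives are convex, and variables may be increased later. Our doubling argument, our primal-dual analysis of the greedy rule and our halving example for $p=1$ adapt ideas from this literature.

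Online problems with economies of scale have been studied for networks [11] and for general requests with startup costs [12]. We know of no earlier competitive analysis of (1) for $p<1$, nor of the threshold in Proposition 1.

The randomized algorithm uses exponential weights with infrequent changes, as in [13], and the coordinatewise coupling method of Marton [14] and Talagrand [15]. The main lower bound uses random expanders [16]. We prove the versions of these tools that we need.

## III. ALGORITHMS FOR SEQUENTIAL SPARSE MULTI-TASK SVM

We first express the problem in terms of norms. We then give a deterministic algorithm for all $p\le1$ and a randomized one for the non-convex case.

### A. A formulation in terms of norms

For $r\in\mathbb R_+^M$, let $\phi_t(r)$ be the smallest loss term of task $t$ in (1), subject to $\|f_{t,k}\|\le r_k$ for all $k$. By the representer theorem this is a finite-dimensional problem, and its minimum is attained. The function $\phi_t$ is nonnegative, convex and Lipschitz.

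A learner may thus choose a vector $r_t$ and output a function attaining $\phi_t(r_t)$. Its objective is at most

$$
J(r)=\sum_t\phi_t(r_t)+\Omega(r),\qquad \Omega(r)=\sum_k\|r_{\cdot,k}\|_q^p .
$$

The minimum of $J(r)$ is $J^*$, and we denote a minimizer by $r^*$. The algorithms below apply to any nonnegative convex Lipschitz functions $\phi_t$.

Since $p\le q$, the objective is *subadditive*: if the tasks are split into groups, it is at most the sum of the objectives of the groups.

***Proposition 2:*** (i) Training each task optimally on its own is $T^\beta$-competitive.

(ii) Suppose an algorithm has $\mathbb EJ\le\rho$ on all sequences $(\phi_t)$ with $J^*\le1$. Then there is a $4\rho$-competitive algorithm, which is deterministic if the first one is.

*Proof:* For (i), subadditivity, optimality for each task and Hölder's inequality give

$$
J\le\sum_t\Big(\phi_t(r_t^*)+\sum_k(r^*_{t,k})^p\Big)\le T^\beta J^*.
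$$

For (ii), let $J_t^*$ be the optimum for the first $t$ tasks. It is nondecreasing in $t$. Choose $r_t=0$ while $J_t^*=0$. Group the remaining tasks by the number $B\in\{2^j:j\in\mathbb Z\}$ with $B/2<J^*_t\le B$.

On each group, restart the algorithm with the functions $\phi_t(B^{1/p}\,\cdot)/B$ and multiply its answers by $B^{1/p}$. The rescaled group has optimum at most 1, so its original expected cost is at most $\rho B$. The values of $B$ used sum to at most $4J^*$. ∎

In the rest of this section we assume $J^*\le1$.

### B. A smoothed greedy algorithm

The first algorithm minimizes the increase of a smoothed penalty. Starting from $s_{0,k}=1/M$, it chooses

$$
r_t\in\arg\min_{r\ge0}\ \phi_t(r)+\frac1p\sum_k\big(s_{t-1,k}^q+r_k^q\big)^{p/q} \tag{2}
$$

and sets $s_{t,k}^q=s_{t-1,k}^q+r_{t,k}^q$.

***Proposition 3:*** If $J^*\le1$, rule (2) gives $J=O((\log M)^{1-1/q})$ for $p=1$, and $J=O(M^\alpha)$ for $p<1$.

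*Proof:* The gradient at $r_t$ of the second term in (2) has entries $g_{t,k}=s_{t,k}^{p-q}r_{t,k}^{q-1}$, with $0^0=1$. Optimality in the direction of $r_t^*$ and convexity of $\phi_t$ give

$$
\phi_t(r_t)+\langle g_t,r_t\rangle\le\phi_t(r_t^*)+\langle g_t,r_t^*\rangle .
$$

Moreover,

$$
g_{t,k}r_{t,k}=s_{t,k}^{p-q}(s_{t,k}^q-s_{t-1,k}^q)\ge s_{t,k}^p-s_{t-1,k}^p .
$$

Let $q'$ be the conjugate exponent of $q$, and let $T$ denote the last task. Sum over $t$ and use $\sum_k\|r^*_{\cdot,k}\|_q\le\Omega(r^*)^{1/p}\le1$. This yields

$$
J\le S:=\sum_t\phi_t(r_t)+\sum_ks_{T,k}^p\le M^\alpha+1+\max_k\|g_{\cdot,k}\|_{q'} .
$$

If $q=1$, then $g_{t,k}\le M^\alpha$ and we are done. If $q>1$, then

$$
\|g_{\cdot,k}\|_{q'}^{q'}=\sum_ts_{t,k}^{(p-q)q'}(s_{t,k}^q-s_{t-1,k}^q)\le q\int_{1/M}^{s_{T,k}}s^{-\alpha q'-1}\,ds .
$$

For $p<1$, the right side is $O(M^{\alpha q'})$, as required. For $p=1$, it is at most $q\log(MS)$. Hence $S\le2+(q\log(MS))^{1-1/q}$, which implies the claimed bound. ∎

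The proof uses only first-order optimality. The guarantee therefore also holds if $r_t$ is any local minimizer of (2).

### C. A randomized algorithm for the non-convex case

As in the variational formulations of [17] and [1], we decouple the tasks with kernel weights. Put $N=\sqrt M$. For $d\in(0,\infty)^M$, define

$$
\ell_t(d)=\min_{r\ge0}\ \phi_t(r)+\sum_k(d_k/N)^{1-q/p}\,r_k^q , \tag{3}
$$

and let $r_t(d)$ be the minimizer of least Euclidean norm. Let $\pi$ be the law of $M$ independent exponential variables of mean 1. Define probability measures $\nu_t$ by

$$
\frac{d\nu_t}{d\pi}=\frac1{Z_t}\exp\Big(-N\sum_{v\le t}\ell_v\Big),
$$

where $Z_t$ is the normalizing constant and $Z_0=1$.

The algorithm draws weights from $\nu_t$ at $O(N)$ times. Independent draws would put their large weights on different kernels. The next proposition keeps all the draws nearly below one random vector. It is a one-sided form of Talagrand's transportation inequality for the exponential law [15], and it is proved in Appendix A.

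***Proposition 4:*** Let $\nu$ have a positive bounded density with respect to $\pi$. There is a measurable map $\Gamma_\nu$ such that, for $W\sim\pi$, the vector $D=\Gamma_\nu(W)$ has law $\nu$ and

$$
\mathbb E\sum_k(D_k-2W_k-4)_+\le2\,\mathrm{KL}(\nu\|\pi).
$$

---

**Algorithm 1** Randomized sequential $\ell_p-\ell_q$ learner

Draw independent $W^0,W^1,\dots\sim\pi$ once. On receiving task $t$:

1. Let $u$ be the first task of the current period. If $t=1$ or $Z_t<\frac34Z_u$, start a new period: set $u=t$ and $D^{h,u}=\Gamma_{\nu_u}(W^h)$ for all $h\ge0$.
2. Find the smallest $h$ such that $\sum_{u<v\le t}\ell_v(D^{h,u})\le1/N$.
3. Output $r_t(D^{h,u})$. We say that task $t$ uses *copy* $h$.

---

***Proposition 5:*** If $p<1$ and $J^*\le1$, Algorithm 1 has $\mathbb EJ=O(M^{\beta/2})$.

*Proof:* Suppose $d_k\ge N\|r^*_{\cdot,k}\|_q^p$ for all $k$. Substituting $r^*_t$ in (3) gives $\sum_t\ell_t(d)\le J^*\le1$. These vectors $d$ have $\pi$-probability $e^{-N\Omega(r^*)}\ge e^{-N}$. Consequently,

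$$
Z_t\ge e^{-2N},\qquad \mathrm{KL}(\nu_t\|\pi)\le\log(1/Z_t)\le2N .
$$

The periods do not depend on the random draws. Their number is at most $1+2N/\log(4/3)\le8N$.

Consider a period $u,\dots,u'$, and put $X_h=N\sum_{u<v\le u'}\ell_v(D^{h,u})$. These variables are independent, and $\mathbb Ee^{-X_h}=Z_{u'}/Z_u\ge3/4$. Thus

$$
\mathbb P(X_h>1)\le\frac{1/4}{1-e^{-1}}<\frac12 .
$$

Step 2 therefore succeeds almost surely, and copy $h$ is used in this period with probability at most $2^{-h}$.

Let $\Lambda_h$ be the sum of $\ell_t(D^{h,u})$ over all tasks that use copy $h$. By Step 2, each period contributes at most $1/N$ to $\Lambda_h$, apart from its first task. That task uses copy 0, and Jensen's inequality gives

$$
N\,\mathbb E_{\nu_u}\ell_u\le\log\mathbb E_{\nu_u}e^{N\ell_u}=\log(Z_{u-1}/Z_u).
$$

The first tasks of all periods thus contribute at most 2 in expectation. We obtain $\mathbb E\Lambda_h\le10\cdot2^{-h}$.

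Next, put $\bar d_{h,k}=\max_uD_k^{h,u}/N$ and $K_h=\sum_k\bar d_{h,k}$. We have

$$
\max_uD^{h,u}_k\le2W^h_k+4+\sum_u\big(D^{h,u}_k-2W^h_k-4\big)_+ .
$$

Proposition 4 then gives $\mathbb EK_h\le(6M+8N\cdot4N)/N=38N$.

By (3), the tasks using copy $h$ have total loss at most $\Lambda_h$. They also satisfy $\sum_k\bar d_{h,k}^{\,1-q/p}\sum_tr_{t,k}^q\le\Lambda_h$, so by Hölder's inequality their penalty is at most $K_h^\beta\Lambda_h^{p/q}$. Subadditivity and Hölder's inequality for expectations yield

$$
\mathbb EJ\le\sum_{h\ge0}\Big(10\cdot2^{-h}+(38N)^\beta(10\cdot2^{-h})^{p/q}\Big)=O(N^\beta).\qquad∎
$$

## IV. WORST-CASE PROBLEMS

All problems in this section are linear: $f_t(x)=\langle w_t,x\rangle+b_t$ and $\|f_{t,k}\|=|w_{t,k}|$.

### A. From covering requests to classification tasks

Let $\Xi$ be a finite set of nonzero vectors in $\mathbb R_+^M$. A *request* is a nonempty set $A\subseteq\Xi$. An *answer* is a vector in $Q(A)=\operatorname{conv}A+\mathbb R_+^M$.

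***Proposition 6:*** A $\rho$-competitive learner yields an online strategy for answering requests, deterministic if the learner is, with the following property. If $T'\le T$ requests all contain $\xi$, its answers satisfy

$$
\mathbb E\,\Omega(r)\le2\rho\,(T')^{p/q}\sum_k\xi_k^p .
$$

*Proof:* By homogeneity, rescale $\Xi$ so that $\sum_k\xi_k^p\le C$ for all $\xi\in\Xi$. The polyhedron $Q(A)$ is closed under increasing coordinates. It therefore has the form

$$
Q(A)=\{r\ge0:\langle g,r\rangle\ge1\text{ for all }g\in G\}
$$

for a finite $G\subset\mathbb R_+^M$. Give the learner the examples $(g,+1)$ and $(-g,-1)$ for $g\in G$. A vector $\xi$ common to all requests has zero loss on every task, so $J^*\le(T')^{p/q}\sum_k\xi_k^p$.

Answer $2|w_t|$ if this vector lies in $Q(A)$, and any element of $A$ otherwise. In the second case, some $g\in G$ has $\langle g,w_t\rangle<1/2$. Its two hinge losses sum to at least 1 for every bias, so the learner pays at least $C$ on that task. Subadditivity gives $\Omega(r)\le2J$. ∎

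### B. Tasks with two examples

Let $\Xi$ consist of the unit coordinate vectors. A request is then a set $A$ of features, and an answer must satisfy $\sum_{k\in A}r_k\ge1$. The corresponding task has two examples.

***Proposition 7:*** (i) If $p=1$, then $\rho_{\rm rand}\ge\frac14\min\{T,\lfloor\log_2M\rfloor\}^{1-1/q}$.

(ii) If $p<1$, then $\rho_{\rm det}\ge\frac14\min\{T^\beta,M^\alpha\}$.

*Proof:* Decreasing an answer does not increase $\Omega$. We may thus assume that each answer is a probability vector supported on its request.

For (i), let $L=\min\{T,\lfloor\log_2M\rfloor\}$. Index $2^L$ features by binary strings, and draw a uniform string $z^*$. Request $t\le L$ consists of the strings that agree with $z^*$ on the first $t-1$ bits.

In expectation, half the mass of $r_t$ lies on strings whose first disagreement with $z^*$ is at bit $t$. These sets of strings are disjoint for different $t$, so $\mathbb E\Omega\ge L/2$. The feature $z^*$ belongs to every request. Averaging Proposition 6 over $z^*$ gives $L/2\le2\rho L^{1/q}$.

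For (ii), put $\theta=T^{1/q}/(2M)$. Start by requesting all features. After each answer, remove every feature whose accumulated $\ell_q$ norm exceeds $\theta$. Stop when none remains or after $T$ requests. Since the strategy is deterministic, this sequence can be fixed in advance. Any feature of the last request belongs to all of them.

If all features are removed, then $\Omega\ge M\theta^p\ge\frac12M^\alpha T^{p/q}$. Otherwise the answers have total mass $T$. Excluding the round in which it is removed, if any, each feature receives mass at most $T^{1-1/q}\theta=T/(2M)$. The entries that cause removals therefore sum to at least $T/2$. They lie in $[0,1]$ and belong to distinct features, so $\Omega\ge T/2$. Proposition 6 concludes in both cases. ∎

### C. A hierarchical problem

A randomized learner might guess part of the solution and average over the rest. To defeat such combinations, we hide a solution with parts of sizes proportional to $2,4,8,\dots$, and reveal the larger parts at faster rates.

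Informally, a learner that begins averaging at size $N$ pays about $(M/N)^\alpha N^{\beta-\alpha}=M^\alpha N^{\beta-2\alpha}$. On $1\le N\le\sqrt M$, this is smallest at an endpoint, which explains the threshold. The proof uses the following codes, constructed in Appendix B.

***Proposition 8:*** Let $N,m\ge1$ be integers and let $|\mathcal W|\le4^N$. There is a map $c:\mathcal W\to\{1,\dots,256m\}^{4N}$, called a *code of capacity $m$*, with two properties.

(a) For every $X\subseteq\mathcal W$ with $|X|\le m$, one can assign a set $S_\omega$ of $3N$ positions to each $\omega\in X$ so that all pairs $(j,c_j(\omega))$, with $\omega\in X$ and $j\in S_\omega$, are distinct.

(b) For every $g:\mathcal W\to[0,1]$ with $\sum_\omega g(\omega)\le m$, there are numbers $g(\omega,j)\in[0,g(\omega)]$ such that, for every $\omega$, position $j$ and symbol $\sigma$,

$$
\sum_{j'}g(\omega,j')=3Ng(\omega),\qquad\sum_{\omega':\,c_j(\omega')=\sigma}g(\omega',j)\le1 .
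$$

***Proposition 9:*** Let $p<1$ and $T=2^L$ with $L\ge1$. Then $\rho_{\rm rand}\gtrsim T^\beta$ whenever $M\ge M_L$, where

$$
M_L=\begin{cases}O(T^2)&\text{if }\beta<2\alpha,\\[2pt] O\big(T^{\beta/\alpha}L^{2+3/\alpha}\big)&\text{if }\beta\ge2\alpha.\end{cases}
$$

*Proof:* We build random requests that have a common answer of total cost $O(T^{-\beta})$, while every online strategy pays at least $1/4$ in expectation.

*1) Hidden solution.* For $0\le i\le L$, put $N_i=2^i$. Split $\{1,\dots,T\}$ into $N_i$ consecutive intervals of equal length, called $i$-intervals. A *candidate* is a tuple $z=(z_0,\dots,z_L)$ with $z_i\in\{0,1\}^{N_i}$. Its prefix $z_{\le i}=(z_0,\dots,z_i)$ takes fewer than $4^{N_i}$ values.

Draw a uniform candidate $z^*$. During the $e$-th $i$-interval, the first $e-1$ bits of $z_i^*$ are *revealed*. A candidate is *live* at time $t$ if it agrees with the revealed bits at every level.

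*2) Features and requests.* Let $R_i$ be the smallest power of two satisfying

$$
R_i^\alpha N_i^{\beta-\alpha}\ge T^\beta(L-i+1)^3. \tag{4}
$$

The sequence $R_i$ is nonincreasing, $R_L=T$ and $R_0\ge8$.

For each $1\le i\le L$ and each power of two $V$ with $2\le V\le R_{i-1}/N_{i-1}$, we create a separate block of features. Proposition 8, with $N=N_i$, supplies two codes for this block:

- a code $c$ of capacity $2R_{i-1}/V$ on the prefixes $z_{\le i-1}$, called *parents*;
- a code $c'$ of capacity $V$ on the prefixes $z_{\le i}$, called *children*.

A feature of the block is a triple consisting of a position, a symbol of $c$ and a symbol of $c'$. There are $2^{19}N_iR_{i-1}$ such triples. Define $\theta_i>0$ by

$$
(\theta_iT^{1/q})^p\,N_i^{1+\beta-\alpha}R_i^\alpha=1. \tag{5}
$$

Within the block, let the vector $\xi(z)$ equal $\theta_i$ on the $4N_i$ features

$$
\big(j,\ c_j(z_{\le i-1}),\ c'_j(z_{\le i})\big),\qquad1\le j\le4N_i,
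$$

and zero elsewhere. Request $t$ is $\{\xi(z):z\text{ is live at time }t\}$.

Write $l=L-i+1$. By (4), $R_{i-1}=O(T\,2^{l(\beta-\alpha)/\alpha}\,l^{3/\alpha})$, so level $i$ has $O(l)$ blocks. The total number of features is

$$
M_L=O\Big(T^2\sum_{l=1}^Ll^{1+3/\alpha}\,2^{l(\beta-2\alpha)/\alpha}\Big),
$$

which has the stated order. Any additional features are left unused.

Every request contains $\xi(z^*)$. By (4) and (5),

$$
T^{p/q}\sum_k\xi_k(z^*)^p=\sum_{i,V}\frac4{R_i^\alpha N_i^{\beta-\alpha}}\lesssim T^{-\beta}\sum_{l\ge1}l^{-2}\lesssim T^{-\beta}. \tag{6}
$$

*3) The level at which a strategy averages.* Fix a strategy and its random choices. Each answer satisfies $r_t\ge\sum_z\lambda_t(z)\xi(z)$ for some probability distribution $\lambda_t$ on the live candidates. Select $\lambda_t$ by a fixed rule, so that it depends only on the bits revealed at time $t$.

For each $z^*$, define the probability measure $P(t,z)=\lambda_t(z)/T$. We consider only pairs of positive mass. Let

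$$
m_i(t,z)=P\{(t',z'):\ t'\text{ is in the same }i\text{-interval as }t,\ z'_{\le i}=z_{\le i}\}.
$$

Then $m_i\le1/N_i$. The product $R_im_i$ is nonincreasing in $i$ and is at most 1 for $i=L$. Since $z_0$ takes two values, the pairs with $R_0m_0\le1$ have total mass at most $2/R_0\le1/2$. Every other pair has a unique *type* $(i,V)$, where $V$ is a power of two and

$$
R_im_i\le1<R_{i-1}m_{i-1},\qquad V/2<R_{i-1}m_{i-1}\le V. \tag{7}
$$

Each type is the index of one of our blocks.

Suppose $(t,z)$ has type $(i,V)$ and $t$ lies in the $e$-th $(i-1)$-interval. Call the pair *expiring* if $z_{i-1}$ and $z^*_{i-1}$ differ at bit $e$. Let $\mu_{i,V}$ be the mass of the expiring pairs of this type.

For fixed $t,z,i,V$, both $\lambda_t(z)$ and condition (7) are determined by the distributions $\lambda_{t'}$ in that $(i-1)$-interval. Bit $e$ of $z^*_{i-1}$ is unrevealed throughout the interval, so it is independent of them. Hence exactly half of the expected mass of each type is expiring, and

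$$
\mathbb E\sum_{i,V}\mu_{i,V}\ge\tfrac14 . \tag{8}
$$

*4) Cost of one block.* Fix $z^*$. We show that block $(i,V)$ contributes at least $\mu_{i,V}$ to $\Omega(r)$.

Consider the parents $\omega$ of the expiring pairs of this type. For such a pair, $z$ is live, so $e$ is the *first* disagreement between $z_{i-1}$ and $z^*_{i-1}$. All these pairs with parent $\omega$ therefore occur in a single $(i-1)$-interval $I_\omega$.

By (7), each of these parents has $P$-mass greater than $V/(2R_{i-1})$. There are thus fewer than $2R_{i-1}/V$ of them. Property (a) of $c$ assigns them sets $S_\omega$ of $3N_i$ positions.

Fix one parent $\omega$. For a child $\omega'$ extending it, let $\mu(\omega')$ be the mass of the expiring pairs of type $(i,V)$ with that child. The interval $I_\omega$ consists of two $i$-intervals, so (7) gives

$$
\mu(\omega')\le2/R_i,\qquad\sum_{\omega'}\mu(\omega')\le V/R_{i-1}\le V/R_i .
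$$

Apply property (b) of $c'$ with $g(\omega')=R_i\mu(\omega')/2$ on these children and $g=0$ elsewhere. For each feature $k=(j,c_j(\omega),\sigma)$ with $j\in S_\omega$, set

$$
u_k=\sum_{\omega':\,c'_j(\omega')=\sigma}g(\omega',j)\in[0,1].
$$

By property (a), different parents give different features $k$. Since $S_\omega$ omits only $N_i$ positions, we have $\sum_{j\in S_\omega}g(\omega',j)\ge2N_ig(\omega')$. Summing over children and parents gives

$$
\sum_ku_k^p\ge\sum_ku_k\ge N_iR_i\,\mu_{i,V}. \tag{9}
$$

For a feature $k$ belonging to parent $\omega$, the inequality $g(\omega',j)\le g(\omega')$ gives

$$
\sum_{t\in I_\omega}r_{t,k}\ge2T\theta_iu_k/R_i .
$$

As $|I_\omega|=2T/N_i$, Hölder's inequality yields

$$
\|r_{\cdot,k}\|_q\ge\theta_iT^{1/q}N_i^{1-1/q}\,u_k/R_i .
$$

Raise this to the power $p$ and sum over $k$. Using $p(1-1/q)=\beta-\alpha$, then (9) and (5), the block costs at least

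$$
(\theta_iT^{1/q})^pN_i^{\beta-\alpha}R_i^{-p}\cdot N_iR_i\,\mu_{i,V}=\mu_{i,V}.
$$

The blocks are disjoint, so (8) gives $\mathbb E\Omega(r)\ge1/4$. This remains true after averaging over the strategy's random choices. Averaging Proposition 6 over $z^*$ and using (6) gives $\rho_{\rm rand}\gtrsim T^\beta$. ∎

We can now complete the proof of Proposition 1. Given $M$ and $T$, take a small constant $\delta=\delta(p,q)>0$ and put

$$
\tau=\begin{cases}\min\{T,\ \delta\sqrt M\}&\text{if }\beta<2\alpha,\\[2pt] \min\big\{T,\ \delta\,\big(M/(\log M)^{2+3/\alpha}\big)^{\alpha/\beta}\big\}&\text{if }\beta\ge2\alpha.\end{cases}
$$

If $\tau\ge2$, then $L=\lfloor\log_2\tau\rfloor$ satisfies $M_L\le M$, and Proposition 9 gives $\rho_{\rm rand}\gtrsim\tau^\beta$. If $\tau<2$, the same bound follows from $\rho_{\rm rand}\ge1$. This proves the lower bound in part 3. It also proves the one in part 4, where the logarithm has exponent $2\alpha+3\le\beta+3<4$.

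## V. CONCLUSION

We have determined the worst-case cost of training tasks one at a time under the $\ell_p-\ell_q$ penalty, up to constants or, in one regime, a power of $\log M$. The cost stays bounded as the number of tasks grows. With many tasks, it is polylogarithmic in $M$ for the convex penalty and polynomial for every $p<1$. Randomization lowers the polynomial exponent exactly when $p<q/(2q-1)$.

Three questions remain. We have not determined the logarithmic factor for randomized learners when $q/(2q-1)\le p<1$. The hierarchical problem may need very many examples per task, and bounded sample sizes could allow smaller randomized ratios. Finally, we give no efficient implementation of Algorithm 1, so the best ratio achievable in polynomial time is left open.

## VI. APPENDIX

### A. Proof of Proposition 4

First let $M=1$, and let $g=d\nu/d\pi$. Take $\Gamma_\nu$ to be the increasing map that sends $\pi$ to $\nu$. Both $D$ and $U=2W+4$ increase with $W$, so

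$$
\mathbb E(D-U)_+=\int_0^\infty\big(\mathbb P(D>y)-\mathbb P(U>y)\big)_+\,dy .
$$

Here $\mathbb P(U>y)=\min\{1,e^{2-y/2}\}$. With $E=\{v:g(v)>e^{1+v/2}\}$, we have

$$
\mathbb P(D>y)\le2e\cdot e^{-y/2}+\nu\big(E\cap(y,\infty)\big).
$$

Since $2e\le e^2$, the integrand is at most $\nu(E\cap(y,\infty))$. The function $g\log g-g+1$ is nonnegative everywhere, and it is at least $vg(v)/2$ on $E$. Therefore

$$
\mathbb E(D-U)_+\le\int_Ev\,g(v)\,d\pi(v)\le2\int(g\log g-g+1)\,d\pi=2\,\mathrm{KL}(\nu\|\pi).
$$

For general $M$, construct the coordinates in order. Obtain $D_k$ from $W_k$ by the increasing map onto the conditional law of coordinate $k$ under $\nu$, given $D_1,\dots,D_{k-1}$. As $W_k$ is independent of these earlier coordinates, $D$ has law $\nu$ and the one-dimensional bound applies conditionally. Summing over $k$ and using the chain rule for relative entropy proves the claim. ∎

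### B. Proof of Proposition 8

Choose all symbols independently and uniformly. Fix a set $X$ of size $n\le m$, and expose its $4Nn$ symbols one at a time. Each repeats an earlier symbol at the same position with conditional probability at most $1/256$. The probability of at least $Nn$ repetitions is thus at most $2^{4Nn}256^{-Nn}=16^{-Nn}$.

There are at most $4^{Nn}$ sets of size $n$, and $\sum_{n\ge1}4^{-Nn}<1$. Hence there is a code for which every $X$ with $|X|\le m$ covers at least $3N|X|$ distinct position-symbol pairs. Hall's theorem, applied to $3N$ copies of each element of $X$, gives (a).

For (b), the vertices of the polytope $\{g\in[0,1]^{\mathcal W}:\sum_\omega g(\omega)\le m\}$ are indicators of sets of size at most $m$. Thus $g(\omega)=\mathbb P(\omega\in X)$ for a random such set $X$. Apply (a) to each value of $X$, and put $g(\omega,j)=\mathbb P(\omega\in X,\ j\in S_\omega)$. These numbers have the required properties. ∎
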